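# A SHORT PROOF OF THE CONVERGENCE OF CERF'S GENETIC ALGORITHM

Claude

*Autonomous unpublished manuscript*

Cerf proved that, above a critical population size, the equilibrium law of his diversity-preserving genetic algorithm tends to the uniform law on an ideal set of populations, each of which contains every global maximum. We give an elementary proof of this theorem. We follow one maximum at a time and observe the population just before selection. The cost of losing this maximum grows linearly with the population size, while the cost of finding it is bounded. At equilibrium, losses and discoveries are equally frequent, and the theorem follows. The argument also gives explicit population sizes and a condition for convergence in finite time.

*Key words and phrases.* Genetic algorithms, critical population size, invariant measure.

**1. Introduction.** A genetic algorithm which does not store its best individuals can lose an optimum after finding it, so its convergence is a real question. Cerf [2–4] studied this question in a regime where mutations become rare and selection becomes strict. In [2] he introduced a selection mechanism which shares the population among all the best individuals present. His main result ([2], Theorem 8.1) is that a large enough population then holds all the global maxima at once, with an explicit limiting law.

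The proof in [2] classifies the attractors of the unperturbed chain and reduces the dynamics to them by means of results from [3]. It then bounds the costs of trajectories of arbitrary length between attractors, and compares Freidlin–Wentzell graphs [10] level by level. Related algorithms were later treated through large deviations and generalized simulated annealing by Del Moral and Miclo [7], Albuquerque and Mazza [1], François [9] and Suzuki [13]. For the algorithm of [2], we know of no proof other than the original one.

We show that these steps can all be avoided. We fix one global maximum $j$ and ask only whether it is present *just before selection*. At that moment a single copy is enough to earn $j$ a whole block of the next generation, whatever the rest of the population may be. Two estimates, each concerning one generation, then bound the probabilities of losing and of finding $j$, and stationarity shows that $j$ is rarely absent. A union bound gives all the maxima, and one more selection step produces the uniform law. The only outside result we use is Doeblin's convergence theorem for finite Markov chains.

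The two mechanisms behind our estimates are Cerf's: pairs of identical individuals resist the crossover, and the last site of the population can serve as an explorer ([2], Lemmas 13.1 and 14.1). We prove directly the simple forms that we need. The idea of comparing the difficulty of leaving a set with that of reaching it, in place of minimizing over graphs, is that of Ellison's radius–coradius theorem [8]. For other genetic algorithms, its closest relatives are Schmitt's steady-state flow inequality [11] and Cerf's later estimate of the invariant measure through hitting times ([5], Theorem 3.6). Our contribution is the choice of the events and of the observation time, which reduces the theorem of [2] to such a comparison.

Sections 2 and 3 describe the model and Section 4 states the results. The main theorem is proved in Sections 5–7. Two complements, which that proof does not use, are proved in the Appendix.

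*General conventions.* We write $|F|$ for the cardinality of a set $F$ and $\lfloor t\rfloor$ for the integer part of $t$. The constants implied by $O(\cdot)$ may depend on every parameter of the model except $l$.

**2. The fitness landscape and the population space.** Let $E$ be a finite set and let $f$ be a positive nonconstant function on $E$. Let $\alpha$ be an irreducible Markov kernel on $E$, and let $\beta$ be a Markov kernel on $E\times E$ such that

$$\forall\, i\in E,\qquad \beta((i,i),(i,i))=1, \tag{1}$$

$$\forall\, i,j\in E,\qquad \beta((i,j),(i,j))>0. \tag{2}$$

The symmetry condition also imposed on $\beta$ in [2] is not needed.

We denote by $f^*$ the set of the global maxima of $f$, and we put

$$\Delta=\max f-\min f,\qquad \delta^*=\max f-\max_{i\notin f^*}f(i).$$

A *mutation path* of length $r\ge0$ is a sequence $e_0,\dots,e_r$ in $E$ with $\alpha(e_k,e_{k+1})>0$ for $0\le k<r$. Let $R$ be the least integer such that any point can be joined to any other by a mutation path of length at most $R$.

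A population is an element $x=(x_1,\dots,x_m)$ of $E^m$. We write $[x]=\{x_1,\dots,x_m\}$. The values taken by $f$ on $[x]$ are the *levels* of $x$, and $x^\lambda=\{i\in[x]: f(i)=\lambda\}$. The highest level is $\widehat f(x)$, and $\widehat x$ is the corresponding set $x^{\widehat f(x)}$.

The indices $1,\dots,m$ are called *sites*, and the sets $\{2k-1,2k\}$, $1\le k\le m/2$, are called *mating pairs*. For $h\ge1$, put

$$q(h)=\left\lfloor \frac{m}{2(h+1)}\right\rfloor,\qquad B_r(h)=\{k:\ 2(r-1)q(h)<k\le 2rq(h)\},\quad 1\le r\le h .$$

Each *block* $B_r(h)$ consists of $q(h)$ mating pairs. The sites outside these $h$ blocks are called *$h$-free*. Since $2hq(h)<m$, the site $m$ is $h$-free for every $h$.

DEFINITION 2.1 (The ideal attractor). Suppose that $q(|f^*|)\ge1$. The set $K^*$ consists of the populations obtained as follows: choose an ordering of $f^*$, fill each block $B_r(|f^*|)$ with the $r$th maximum, and put arbitrary elements of $f^*$ at the remaining sites.

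The blocks being nonempty, distinct choices give distinct populations.

**3. The Markov chain $(X_n^l)$.** We recall the algorithm of [2], Section 7. Fix $a>0$ and $c>0$, and let $l\ge2$ be an integer. One generation consists of three stages,

$$X_n^l\xrightarrow{\text{mutation}}Y_n^l\xrightarrow{\text{crossover}}Z_n^l\xrightarrow{\text{selection}}X_{n+1}^l ,$$

in which all the random choices are made independently.

3.1. *Mutation.* Each site is *hit* with probability $l^{-a}$. At a site which is hit, the individual $i$ is replaced by a sample from $\alpha(i,\cdot)$. Thus $i$ becomes $j\neq i$ with probability $\alpha(i,j)l^{-a}$.

3.2. *Crossover.* The content $(i,j)$ of each mating pair is replaced by a sample from $\beta((i,j),\cdot)$. If $m$ is odd, the site $m$ is left alone.

3.3. *Selection.* Suppose that $Z_n^l=z$. For each level $\lambda$ of $z$, the set $z^\lambda$ is ordered uniformly at random. Each site $k$ then draws a level $\lambda$ of $z$ with probability proportional to $l^{c\lambda}$. If $k\in B_r(|z^\lambda|)$, it receives the $r$th element of $z^\lambda$. If $k$ is $|z^\lambda|$-free, it receives a uniformly chosen element of $z^\lambda$. There are at most $|E|$ levels, so each level $\lambda$ of $z$ satisfies

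$$\frac1{|E|}\,l^{-c(\widehat f(z)-\lambda)}\le P(\text{the site $k$ draws }\lambda\mid Z_n^l=z)\le l^{-c(\widehat f(z)-\lambda)}. \tag{3}$$

We usually omit the superscript $l$. The sequence $(Z_n)$ is itself a Markov chain, whose step is a selection followed by a mutation and a crossover. We write $P_z$ for the law of the process started from $Z_0=z$.

**4. Convergence of the algorithm.** The two exponents to be compared are

$$U=q(|f^*|)\min(a,c\delta^*),\qquad D=R(a+c\Delta).$$

Here is Theorem 8.1 of [2], with an explicit value of $m^*$.

THEOREM 4.1 (The limiting law). *Suppose that $U>D$ or, equivalently, that*

$$m\ge m^*=2(|f^*|+1)\left(\left\lfloor\frac{R(a+c\Delta)}{\min(a,c\delta^*)}\right\rfloor+1\right).$$

*Then*

$$\forall\,x\in E^m,\ \forall\,y\in K^*,\qquad \lim_{l\to\infty}\lim_{n\to\infty}P(X_n^l=y\mid X_0^l=x)=\frac1{|K^*|}. \tag{4}$$

The same method can take account of the geometry of the landscape, through the following constants of [2]. Let $\delta$ be the smallest gap between two distinct values of $f$, and let $\Lambda$ be the largest cardinality of a level set of $f$. The cost of a mutation path $e_0,\dots,e_r$ is

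$$\sum_{k=0}^{r-1}\big(a+c\,|f(e_0)-f(e_k)|\big).$$

Let $V^+$ be the maximum, over $i\notin f^*$, of the least cost of a path from $i$ to a point of greater fitness. Let $V^*$ be the maximum, over $i,j\in f^*$, of the least cost of a path from $i$ to $j$.

PROPOSITION 4.2 (A second bound on the population size). *The conclusion* (4) *also holds whenever*

$$m>\max\left(2(\Lambda+1)+\frac{4V^+}{\min(a,c\delta)},\ \ 2(|f^*|+1)\Big(1+\frac{V^*}{\min(a,c\delta^*)}\Big)\right). \tag{5}$$

REMARK. The bound of [2], Corollary 15.6, is

$$\max\left(2(\Lambda+3)+\frac4\rho\big(2^{|f^*|}V^*+V^+\big),\ \ \frac{2^{|f^*|+1}V^*(|f^*|+1)}{\min(a,c\delta^*)}\right),$$

where $\rho$ is defined by a minimization over trajectories and is estimated there by $\rho\ge\min(a,c\delta)$. With this estimate inserted, it is at least the right-hand side of (5), because $V^*=0$ if $|f^*|=1$ and $V^*\ge a$ otherwise. In particular, the factors $2^{|f^*|}$ are unnecessary. We claim no comparison when the exact value of $\rho$ is used and exceeds $\min(a,c\delta)$.

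Finally, we let the $n$th generation use a parameter $l(n)\ge 2$.

PROPOSITION 4.3 (Convergence in finite time). *Suppose that $l(n)$ is nondecreasing and that*

$$\sum_n l(n)^{-D}=\infty,\qquad \sum_n l(n)^{-U}<\infty .$$

*Then, from any initial population, almost surely $f^*\subset[X_n]$ for all large $n$, and the law of $X_n$ tends to the uniform law on $K^*$.*

For $m\ge m^*$, one may take $l(n)=\lfloor n^{1/D}\rfloor+2$. These conditions are only sufficient. We do not treat the cycle decomposition or the sharp results on schedules which are also discussed in [2].

**5. The cost of losing a maximum.** Consider the step from $Z_0=z$ to $Z_1$. Call a mating pair *quiet* if both its sites draw the level $\widehat f(z)$ and neither is hit. These events are independent for distinct pairs, and they are independent of the orderings. A quiet pair in the block $B_r(|\widehat z|)$ receives two copies of the $r$th element of $\widehat z$. By (1), it still carries them in $Z_1$.

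LEMMA 5.1 (Loss). *If $j\in f^*\cap[z]$, then*

$$P_z\big(j\notin[X_1]\cap[Z_1]\big)\le (2|E|)^{q(|f^*|)}\,l^{-U}.$$

PROOF. We have $j\in\widehat z\subset f^*$. By (3), a pair fails to be quiet with probability at most

$$2\big(l^{-a}+(|E|-1)\,l^{-c\delta^*}\big)\le 2|E|\,l^{-\min(a,c\delta^*)}.$$

Condition on the ordering of $\widehat z$. The block assigned to $j$ contains $q(|\widehat z|)\ge q(|f^*|)$ pairs. If $j$ is lost, then none of its first $q(|f^*|)$ pairs is quiet. The bound follows by independence. $\square$

**6. The cost of finding a maximum.** By (2), the constant

$$\eta=|E|^{-2}\,\min\{\alpha(i,j):\alpha(i,j)>0\}\ \min_{i,j\in E}\beta((i,j),(i,j))$$

satisfies $0<\eta\le1$.

LEMMA 6.1 (Discovery). *If $i\in[z]$ and $\alpha(i,e)>0$, then*

$$P_z(e\in[Z_1])\ge\eta\, l^{-a-c(\widehat f(z)-f(i))}. \tag{6}$$

*Consequently, for all $z\in E^m$ and $j\in E$,*

$$P_z\big(j\in[Z_n]\text{ for some }n\le R\big)\ge\eta^R\,l^{-D}. \tag{7}$$

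PROOF. The site $m$ is always free. By (3), it draws the level $f(i)$ and receives $i$ with probability at least $|E|^{-2}l^{-c(\widehat f(z)-f(i))}$. It is then hit and turned into $e$ with probability $l^{-a}\alpha(i,e)$. Whatever its partner may be, the crossover leaves it unchanged with probability at least the last factor of $\eta$. This proves (6).

The right-hand side of (6) is at least $\eta\,l^{-a-c\Delta}$. To obtain (7), apply this bound and the Markov property along a mutation path of length at most $R$ from $z_1$ to $j$. $\square$

**7. The equilibrium of the algorithm.** A stationary chain enters a set as often as it leaves it. We use this classical fact in the following form.

LEMMA 7.1 (Balance). *Let $\nu$ be an invariant law of $(Z_n)$, let $A,B$ be disjoint subsets of $E^m$, and let $r\ge1$ be an integer. Suppose that $u,v\ge0$ satisfy*

$$\forall\,z\in A,\quad P_z(Z_1\notin A)\le u,\qquad\qquad \forall\,z\in B,\quad P_z(Z_n\in A\text{ for some }n\le r)\ge v .$$

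*Then $v\,\nu(B)\le ru$.*

PROOF. Let $Z_0$ have law $\nu$. For every $n$,

$$P(Z_n\notin A,\,Z_{n+1}\in A)=\nu(A)-P(Z_n\in A,\,Z_{n+1}\in A)=P(Z_n\in A,\,Z_{n+1}\notin A)\le u .$$

With probability at least $v\,\nu(B)$, the chain starts in $B$ and visits $A$ by time $r$. It must then enter $A$ at one of its first $r$ steps, which has probability at most $ru$. $\square$

PROOF OF THEOREM 4.1. *Step 1: the limit in $n$ exists.* Fix $l$ and a point $e\in E$. From any population, the following event has positive probability: no copy of $e$ is hit, every other individual moves one step along a shortest mutation path to $e$, and the crossover changes nothing [by (2)]. Selection only copies existing individuals. Hence $R$ such generations lead to $(e,\dots,e)$, and the $R$th power of the transition matrix of $(X_n)$ has a positive column.

Doeblin's theorem ([12], Chapter 2) states that a finite chain with this property has a unique invariant law, to which it converges from every starting point. Call this law $\mu_l$. From now on $X_0$ has law $\mu_l$, so that $(Z_n)$ is stationary too. Let $\nu_l$ be the law of $Z_0$.

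*Step 2: every maximum is present.* Let $j\in f^*$. Apply Lemma 7.1 with $A=\{z:j\in[z]\}$, $B=E^m\setminus A$ and $r=R$, taking $u$ from Lemma 5.1 and $v$ from (7). We get $P(j\notin[Z_0])=O(l^{D-U})$. Since $U>D$, summing over $j\in f^*$ gives

$$\lim_{l\to\infty}P\big(\widehat Z_0=f^*\big)=1. \tag{8}$$

*Step 3: selection produces the uniform law.* Let $G$ be the event that $\widehat Z_0=f^*$ and that all the sites draw the highest level in the selection which follows. By (3),

$$1-P(G)\le P\big(\widehat Z_0\ne f^*\big)+m|E|\,l^{-c\delta^*},$$

so $P(G)\to1$ by (8). Given $G$, the population $X_1$ is built as in Definition 2.1, with all the choices uniform and independent. It is therefore uniform on $K^*$. Since $X_1$ has law $\mu_l$, we conclude that $\mu_l(y)\to1/|K^*|$ for every $y\in K^*$. $\square$

## APPENDIX

PROOF OF PROPOSITION 4.2. We apply Lemma 7.1 to one level at a time, in the spirit of step-by-step evolution [8] and of fitness-level arguments (see [6]). Put $N=(m-2\Lambda-2)/4$. Condition (5) implies

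$$N\min(a,c\delta)>V^+,\qquad U>V^*. \tag{9}$$

In particular, $N>0$ and $q(|f^*|)\ge1$. Steps 1 and 3 above are unchanged, so it is enough to prove (8).

Let $\lambda<\max f$ be a value of $f$, and put $A=\{z:\widehat f(z)>\lambda\}$ and $B=\{z:\widehat f(z)=\lambda\}$. Let $z\in A$ and $h=|\widehat z|$, so that $1\le h\le\Lambda$. The number of mating pairs in the $h$ blocks is

$$h\,q(h)\ge\frac{h}{2(h+1)}\,(m-2h-2)\ge N .$$

Each of them fails to be quiet with probability at most $2|E|\,l^{-\min(a,c\delta)}$, and a single quiet one ensures that $\widehat f(Z_1)\ge\widehat f(z)$. Thus we may take $u=O(l^{-N\min(a,c\delta)})$.

Now let $z\in B$. Choose a mutation path $e_0,\dots,e_t$ of cost at most $V^+$ with $e_0\in\widehat z$ and $f(e_t)>\lambda$. Its length $t$ is at most $r=\lfloor V^+/a\rfloor$. Let $F_k$ be the event that $e_k\in[Z_k]$ or that the chain has visited $A$ by time $k$. Outside $A$ we have $\widehat f\le f(e_0)$, so (6) and the Markov property give

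$$P_z(F_{k+1})\ge\eta\,l^{-a-c|f(e_0)-f(e_k)|}\,P_z(F_k),\qquad 0\le k<t .$$

The event $F_0$ is certain and $F_t$ implies a visit to $A$ by time $t$. Thus we may take $v=\eta^r l^{-V^+}$, and Lemma 7.1 and (9) yield $\nu_l(B)\to0$. Summing over $\lambda$, we see that $Z_0$ contains some global maximum with probability tending to 1.

Finally, fix $j\in f^*$. Put $A=\{z:j\in[z]\}$ and let $B$ be the set of the populations which contain a global maximum but not $j$. For $z\in B$, apply (6) along a mutation path of cost at most $V^*$ from a point of $\widehat z$ to $j$. This gives $v=\eta^r l^{-V^*}$ with $r=\lfloor V^*/a\rfloor+1$. Lemmas 5.1 and 7.1 yield $\nu_l(B)=O(l^{V^*-U})$, which tends to 0 by (9). Summing over $j$ completes the proof of (8). $\square$

PROOF OF PROPOSITION 4.3. The convergence of the second series forces $U>0$ and $l(n)\to\infty$. The step from $Z_n$ to $Z_{n+1}$ uses $l(n)$ for the selection and $l(n+1)$ for the mutation. By monotonicity, the proof of Lemma 5.1 applies to this step with $l=l(n)$, and that of (6) applies with $l=l(n+1)$.

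Fix $j\in f^*$. By Lemma 5.1 and the Borel–Cantelli lemma, almost surely, for all large $n$,

$$j\in[Z_n]\quad\Longrightarrow\quad j\in[X_{n+1}]\cap[Z_{n+1}].$$

On the other hand, (7) and the Markov property give, for every $k_0$,

$$P\big(j\notin[Z_n]\text{ for all }n\ge k_0R\big)\le\prod_{k>k_0}\big(1-\eta^R\,l(kR)^{-D}\big)=0,$$

since $\sum_k l(kR)^{-D}=\infty$ by monotonicity. Almost surely, then, $j$ appears at arbitrarily late times, and so it belongs to $[X_n]\cap[Z_n]$ for all large $n$. This holds for each of the finitely many $j\in f^*$. In particular $P(\widehat Z_n=f^*)\to1$, and the argument of Step 3, applied to the selection from $Z_n$, gives the limiting law. $\square$
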